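\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Which Karma Economies Are Plug-and-Play?\\ Exact Guarantees for Patient Model-Free Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Karma economies allocate a resource through repeated auctions in a non-tradable currency. The learning guarantees available for them assume that the other agents are stationary, at equilibrium, or running a prescribed algorithm. We determine what an agent can secure when the others behave arbitrarily. We consider random pairwise matching with divisible, uncapped karma. Urgencies are Markovian in the mean field model and independent over time in finite populations. The winner pays $c$ times its own bid plus $1-c$ times the losing bid; a fraction $\theta$ goes to the loser and the rest to society. First, for every $(c,\theta)$ we find the exact security level of a patient agent in a large population, and a model-free algorithm that attains it. For non-constant urgencies, this level equals the first-best payoff of a homogeneous population if and only if $(1-\theta)(2c-1)\le0$. Second, under these rules a large, patient, homogeneous population running the algorithm from scratch is at an approximate Nash equilibrium, and all coarse correlated equilibria are asymptotically efficient. Pay bid to peer is such a rule. Pay bid to society is not: its limiting price of anarchy over approximate coarse correlated equilibria is exactly $\min_{0<x\le1}(1-e^{-2x})/(2x-x^2)\approx0.828$.
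\end{abstract}

\section{Introduction}
\label{sec:intro}

In a Karma economy \cite{censi,elokda}, agents with fluctuating private needs bid tokens for a scarce resource, and the tokens that they spend return to the population. Numerical studies find that the Stationary Nash Equilibria (SNE) of these games are close to efficient when agents care about the future. Computing an SNE, however, takes a model of the whole population, which no participant has.

Cederle, Bolognani and Susto \cite{cederle} ask whether individual experience can replace that model. They argue that a Karma economy should be \emph{plug-and-play}, so that a novel agent can enter and learn to bid well. They bound the error of such an agent when everybody else stays at an SNE with a strict action gap. For a population that learns from scratch, they give experiments and leave the analysis open.

A participant cannot check that the others are at equilibrium, and a designer cannot choose their learning algorithms. We therefore ask: \emph{what can a model-free agent obtain whatever the others do, and when is this enough to force an efficient outcome?} We answer both questions for a two-parameter family of payment rules that contains the two standard ones, pay bid to society (PBS) and pay bid to peer (PBP). Karma is divisible and uncapped. Urgencies are Markovian in the mean field model and i.i.d.\ in finite populations. The exact values below are limits as the population size $N$ and the effective horizon $H$ grow.

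\begin{itemize}[leftmargin=1em]
\item \textbf{A novel agent.} We give a closed formula for the security level $S$ of every rule in the family. An algorithm that uses only the agent's own urgencies and balance earns $S-O(\log H/\sqrt H+1/N)$ from an average endowment, even against colluding opponents (Theorem~\ref{thm:lower}). No strategy secures more in the limit (Theorem~\ref{thm:upper}). For the rules that we call \emph{robust}, $S$ is the first-best payoff of a homogeneous population. They include PBP and the rule that pays the \emph{second} bid to society. Under the latter, it suffices to bid a small constant times urgency times balance. In the mean field model this extends to all assignment problems (Theorem~\ref{thm:groups}).

\item \textbf{Learning from scratch.} Under a robust rule, the same algorithm, adopted by a homogeneous population, is an approximate Nash equilibrium with a polynomial rate (Theorem~\ref{thm:self}). No resets, action gap, contraction or uniqueness are needed. For every rule we also determine the limiting welfare of all approximate coarse correlated equilibria of a homogeneous population (Theorem~\ref{thm:cce}). Under robust rules they are all efficient. Under PBS they can lose about $17.2\%$ of the optimal welfare, and no more.
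\end{itemize}

The difference comes from how an agent's income reacts to the bids of others. Under PBS, dispersion in these bids raises the redistributed surplus. A population that bids in unison, at an unpredictable level, thus stays hard to beat while paying out little. Robust rules give no such advantage to coordination.

\section{Related Works}
\label{sec:related}

\paragraph{Learning in Karma economies}
The pairwise model is due to Censi et al.\ \cite{censi} and Elokda et al.\ \cite{elokda}. The latter compare PBS and PBP numerically at stationary equilibria, where PBS can be the more efficient rule. Our worst-case comparison goes in the opposite direction. Apart from \cite{cederle}, the closest learning result is that of Berriaud et al.\ \cite{berriaud}, who study pacing in uniform-price karma auctions. They obtain guarantees against stationary competition and, under further assumptions, in self-play. Their algorithm, like ours, lets the balance set the scale of the bids. Neither paper gives guarantees against arbitrary behavior. Learning in general mean field games is surveyed in \cite{lauriere}.

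\paragraph{Robust allocation without money}
Monetary mechanisms are emulated with artificial currency in \cite{gorokh1,braverman}. For a fixed group sharing one item per round, an agent can secure a fraction $1/2$ of its ideal utility \cite{gorokh2}, later improved to $2-\sqrt2$ \cite{lin1} and $5/8$ \cite{lin2}. Our benchmark is instead the payoff that an agent would get at the optimum if all agents were like it, in the spirit of Moulin \cite{moulin}. Cs\'oka \cite{csoka1}, building on \cite{clrt}, guarantees this benchmark with a mechanism in which agents first report their value distributions. We take from that work the principle that individual guarantees adding up to the optimum make every equilibrium efficient. In \cite{csoka2}, a maximin analysis, which also uses indifference over the support of the bids, bounds the price of anarchy of repeated first-price auctions with fixed budgets. The new feature here is that the currency circulates in a large population. An agent's income is then set by matches in which it takes no part, and this is what produces the threshold between payment rules. Bounding welfare without proving convergence follows \cite{blum}.

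\paragraph{Bidding games}
Paying the bid to the opponent is the rule of Richman games \cite{lazarus}, whose mean-payoff version with complete information is solved in \cite{avni}. For $\theta=1$ our one-round game is a partnership dissolution auction, and our bid function is its known equilibrium \cite{cgk}. Staking a fixed fraction of wealth and tracking its logarithm goes back to Kelly \cite{kelly}.

\section{Preliminaries}
\label{sec:prelim}

We write $C$ for a constant that depends only on the urgency process of the agent under study and may change from line to line. We set $1/\infty=0$.

\paragraph{Karma economies}
There are $N$ agents, with $N$ even or $N=\infty$, and the average balance is $\bar k>0$. In round $t=0,1,\dots$, an agent with balance $k_t$ observes its urgency $u_t\in[0,1]$ and bids a real number $a_t\in[0,k_t]$. The agents are then paired uniformly at random. The higher bid wins, and a fair coin settles ties. The reward $r_t$ is $u_t$ for a winner and $0$ for a loser. With discount factor $\alpha$ and $H=1/(1-\alpha)\ge4$, the payoff is
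\[
U=(1-\alpha)\,\E\sum_{t\ge0}\alpha^tr_t .
\]
A \emph{payment rule} is a pair $(c,\theta)\in[0,1]^2$. The price of a match and the balance update are
\[
P(a,y)=c\max(a,y)+(1-c)\min(a,y),\qquad
k_{t+1}=k_t-P\,\one_{\rm win}+\theta P\,\one_{\rm lose}+(1-\theta)\bar p_t ,
\]
where $y$ is the opposing bid and $\bar p_t$ is the sum of all prices divided by $N$. PBS is $(1,0)$, PBP is $(1,1)$, and \emph{second bid to society} is $(0,0)$. For a bid distribution $F$ let $\bar p(F)=\frac12\iint P\,dF\,dF$.

\paragraph{Information}
The population may share a random \emph{seed}, independent of urgencies and matchings. A \emph{novel agent} does not see the seed.

For finite $N$, strategies may depend on the entire past of the game. In our guarantees the other agents may also choose their bids jointly, but they do not see the agent's current urgency, its current randomization, or the coming matching.

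For $N=\infty$, the mean field $F_t$ is the conditional law of a representative agent's bid given the seed. Opponents are independent draws from the population, and $\bar p_t=\bar p(F_t)$. Strategies may depend on own history and past mean fields. The sequence $(F_t)$ can be random and non-stationary, but one agent does not affect it.

\begin{assumption}
\label{ass:urg}
Urgencies are independent across agents. Each agent's urgency is a function of a stationary, irreducible, aperiodic Markov chain on a finite set. If $N<\infty$, urgencies are also independent over time.
\end{assumption}

This assumption holds throughout. The economy is \emph{homogeneous} if all urgency processes have the same law and all agents start with $\bar k$. We put $M=\min(N,\sqrt H)$, and $o(1)$ refers to $M\to\infty$ with the urgency process and the rule fixed.

\paragraph{Benchmarks and equilibria}
Let $\nu$ be the law of the agent's urgency and $v$ its right-continuous quantile function on $[0,1]$, with $v(1)$ the largest urgency. Define
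\[
W^+=\int_0^1q\,v(q)\,dq,\qquad W^-=\int_0^1(1-q)\,v(q)\,dq .
\]
In a homogeneous economy, these are the average payoffs when every match goes to the more urgent agent and to the less urgent agent, respectively. The average payoff always lies in $[W^-,W^+]$.

\begin{definition}
A population is a \emph{$\delta$-coarse correlated equilibrium} ($\delta$-CCE) if no agent can gain more than $\delta$ by using, from the start, another strategy that does not see the seed. A $\delta$-CCE without a seed is a \emph{$\delta$-Nash equilibrium}.
\end{definition}

In a $\delta$-CCE, no novel agent can out-earn the incumbent that it replaces by more than $\delta$, whichever learning algorithm it uses.

\section{Model-Free Guarantees for a Novel Agent in an Arbitrary Population}
\label{sec:novel}

Call a rule \emph{robust} if $(1-\theta)(2c-1)\le0$, and \emph{fragile} otherwise. Define the affine functions
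\[
n(q)=cq-\theta(1-c)(1-q),\qquad
m(q)=\begin{cases}n(q)&\text{(robust)},\\
\theta cq-(1-c)(1-q)+\frac{1-\theta}2&\text{(fragile)}.\end{cases}
\]
For robust rules let $w(q)=q$. For PBS let $w(q)=e^{-2(1-q)}$. For the other fragile rules, let $\beta=n'/m'>1$ be the ratio of the slopes, let $y_0$ be the zero of $n$, and put
\[
w(q)=\begin{cases}y_0+(1-y_0)\,\bigl(m(q)/m(1)\bigr)^\beta&\text{if }m(q)\ge0,\\
y_0-y_0\,\bigl(m(q)/m(0)\bigr)^\beta&\text{if }m(q)<0.\end{cases}
\]
Let $Q_\tau(q)$ solve $\partial_\tau Q=-m(Q)$ with $Q_0=q$, and set $v=0$ on $(-\infty,0)$. The \emph{security level} and the \emph{bid function} are
\begin{equation}
\label{eq:Sb}
S=\int_0^1w(q)\,v(q)\,dq,\qquad b(q)=\int_0^\infty e^{-(1+\theta)\tau}\,v\bigl(Q_\tau(q)\bigr)\,d\tau .
\end{equation}
We denote by $G$ the distribution function of $b(q)$ for uniform $q$. The three named rules give:
\begin{center}
\begin{tabular}{lll}
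\toprule
Rule & $b(q)$ & $S$\\
\midrule
Second bid to society & $v(q)$ & $W^+$\\
PBP & $q^{-2}\int_0^qs\,v(s)\,ds$ & $W^+$\\
PBS & $2\int_0^qe^{-2(q-s)}v(s)\,ds$ & $\int_0^1e^{-2(1-q)}v(q)\,dq$\\
\bottomrule
\end{tabular}
\end{center}

These formulas solve a one-round game in which a unit of karma is worth a unit of reward. Let $\Pi(u,a,y)$ equal $u-P(a,y)$ if the bid $a$ wins against $y$, and $\theta P(a,y)$ if it loses. The \emph{one-round value} of the agent is the expectation of $\Pi+(1-\theta)\bar p(F)$, where $F$ is the population's bid distribution.

Let $s\in[0,1]$ have distribution function $w$, with an atom of mass $w(0)$ at zero. In the \emph{reference population} of a robust rule, bids are independent with law $G$. In that of a fragile rule, a single $s$ is drawn and everybody bids $b(s)$. In both cases an opponent's bid is distributed as $b(s)$.

\begin{lemma}
\label{lem:saddle}
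\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item An agent with uniform rank $q$, urgency $v(q)$ and bid $b(q)$ has one-round value at least $S$ against every $F$ with finite mean.
\item Against the reference population, no way of bidding as a function of urgency has one-round value above $S$. This holds even if, at each urgency, the agent may choose to win all ties or to lose all ties.
\item For robust rules, $S=W^+$. For fragile rules and non-constant urgency, $S<W^+$.
\end{enumerate}
\end{lemma}

In the actual game karma has no value of its own, and the agent does not know the scale on which the others bid. Algorithm~\ref{alg} handles both problems by valuing a unit of karma at $1/(\eps k_t)$.

\begin{algorithm}[h]
\caption{Proportional bidding with stake $\eps\in(0,1/2]$}
\label{alg}
\begin{algorithmic}[1]
\For{$t=0,1,\dots$}
\State Observe $u_t$ and $k_t$. Let $\hat\nu_t$ be the empirical law of $u_0,\dots,u_{\lfloor t/2\rfloor}$.
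\State Let $\hat b_t$ be the bid function \eqref{eq:Sb} of $\hat\nu_t$.
\State Draw $\xi_t$ uniformly from $[0,1]$ and set $\hat q_t=\hat\nu_t([0,u_t))+\xi_t\,\hat\nu_t(\{u_t\})$.
\State Bid $a_t=\eps\,k_t\,\hat b_t(\hat q_t)$.
\EndFor
\end{algorithmic}
\end{algorithm}

Put $\Lambda=\log(1/\eps)$ and $L_T=\log\bigl(2+\min(2T,N)\,\bar k/k_0\bigr)$. All proofs are in the appendix.

\begin{theorem}
\label{thm:lower}
Let Assumption~\ref{ass:urg} hold and fix any payment rule. An agent that starts with $k_0>0$ and runs Algorithm~\ref{alg} obtains, against every behavior of the others,
\begin{equation}
\label{eq:lower}
U\ \ge\ S-C\Bigl(\eps\Lambda+\frac{\Lambda}{\sqrt H}+\frac{L_H}{\eps H}\Bigr)-\frac{2(1-\theta)}N .
\end{equation}
For $k_0=\bar k$ and $\eps=H^{-1/2}$, the bracket is $O(\log H/\sqrt H)$. The same bound holds for the stationary policy that uses $\nu$ in place of $\hat\nu_t$. Under second bid to society, this policy is $a=\eps ku$.
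\end{theorem}

The other agents may have any urgency laws, objectives and initial balances. A newcomer that starts poor loses only through $\log(\bar k/k_0)$. The level $S$ cannot be improved, even by an agent that knows the model.

\begin{theorem}
\label{thm:upper}
In a homogeneous economy satisfying Assumption~\ref{ass:urg}, for every payment rule there is a population against which every strategy of a novel agent has $U\le S+o(1)$.
\end{theorem}

\paragraph{Larger matches}
The guarantee for second bid to society extends beyond pairs. Let $N=\infty$, and let each agent meet $\kappa-1$ independent draws from the population to share $\kappa$ slots, such as lanes or departure times. An urgency is now a vector $u\in[0,1]^\kappa$, and a bid is a vector in $[0,k]^\kappa$. The slots are assigned, one per agent, so as to maximize the total bid. Each agent pays its Vickrey--Clarke--Groves price, which is the reduction that its presence causes in the total bid value assigned to the others. All payments are shared equally by society. Let $\Omega(\nu)$ be the expected optimal assignment value of $\kappa$ independent draws from $\nu$. The first-best payoff of a homogeneous population is $\Omega(\nu)/\kappa$.

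\begin{theorem}
\label{thm:groups}
In this mean field economy, with Markov urgencies as in Assumption~\ref{ass:urg}, $k_0>0$ and $\eps\in(0,1/2]$, the policy $a=\eps ku$ obtains
\[
U\ge\Omega(\nu)/\kappa-C\bigl(\eps\Lambda+L_H/(\eps H)\bigr)
\]
against every behavior of the others.
\end{theorem}

\paragraph{Integer karma}
Return to pairs, and suppose that bids and balances are integers. Net transfers are rounded at random to a neighboring integer, without bias and preserving total karma. For PBS with $N=\infty$ this is the transition rule of \cite{cederle}, without the cap.

\begin{proposition}
\label{prop:int}
Let $T\ge16$ and $k_0\ge4T$. With integer karma, a model-free agent can secure an expected average reward over $T$ rounds of at least
\[
S-C\Bigl(\frac{\log T+L_T}{\sqrt T}+\frac T{k_0}\Bigr)-\frac{2(1-\theta)}N .
\]
\end{proposition}

The endowment must grow at least linearly in $T$ for such a result. If everybody else bids zero under PBP, each positive bid costs a token that never returns, so the expected total reward exceeds that of a coin toss by at most $k_0$.

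\section{Model-Free Equilibrium Learning from Scratch}
\label{sec:scratch}

We next let the whole population start without a model.

\begin{theorem}
\label{thm:self}
Consider a homogeneous economy satisfying Assumption~\ref{ass:urg}, with a robust rule. Let all agents run Algorithm~\ref{alg} independently, with $\eps=M^{1/5}/H$. Then, with $\delta=CM^{-1/5}\log M$:
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item each agent that follows the algorithm earns at least $W^+-\delta$, whether or not the others follow it;
\item an agent that deviates alone earns at most $W^++\delta$, so the population is a $2\delta$-Nash equilibrium;
\item the law $G_t$ of the normalized bid $a_t/(\eps\bar k)$ satisfies $(1-\alpha)\sum_t\alpha^tW_1(G_t,G)\le\delta$, where $W_1$ is the Wasserstein distance.
\end{enumerate}
If $\theta=1$ and $N$ is finite, the choice $\eps=H^{-1/2}$ gives a $(CN\log H/\sqrt H)$-Nash equilibrium.
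\end{theorem}

Agents may of course prefer other algorithms. The next result covers every behavior from which no agent can profitably switch away at the outset, whether or not that behavior converges.

\begin{theorem}
\label{thm:cce}
Consider a homogeneous economy satisfying Assumption~\ref{ass:urg}, with any payment rule.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item In every $\delta$-CCE, each agent earns at least $S-\delta-C\log H/\sqrt H-2(1-\theta)/N$. It suffices that no deviation to a stationary policy $\pi[a\mid u,k]$ gains more than $\delta$.
\item The set of limits of average payoffs of $\delta$-CCE, as $\delta\to0$ and $M\to\infty$, is exactly
\[
\bigl[\max(S,W^-),\ W^+\bigr].
\]
For non-constant urgency, it reduces to $\{W^+\}$ if and only if the rule is robust.
\item Under PBS, the worst ratio over all urgency laws with $W^+>0$ is
\[
\min_\nu\frac{\max(S,W^-)}{W^+}=\min_{0<x\le1}\frac{1-e^{-2x}}{2x-x^2}\approx0.828 .
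\]
\end{enumerate}
\end{theorem}

For PBP, part (a) has no error term in $N$. Hence, at every even population size, all Nash equilibria of the repeated game approach the first best as $\alpha\to1$, including those that use threats and punishments.

\paragraph{Discussion and Limitations}
Our results concern patient agents and approximate equilibria evaluated from the initial state. They do not compute an exact SNE at a fixed discount factor, and they do not decide whether the FP-DQN algorithm of \cite{cederle} converges. The inefficient equilibria of Theorem~\ref{thm:cce} use a shared seed. We do not claim that they are Nash equilibria or that a particular learning rule reaches them. Finally, a finite population could forecast an agent's Markov urgency from its past play, which is why Assumption~\ref{ass:urg} asks for independence over time when $N<\infty$.

\section{Evaluation on Two Benchmark Economies}
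\label{sec:eval}

We evaluate the limiting formulas for the two urgency processes of \cite{cederle}, in their original units and in the mean field model. The first takes the values $1$ and $5$ with equal probability. The second takes the value $10$ with stationary probability $1/22$, and $1$ otherwise.

\begin{center}
\begin{tabular}{lcccc}
\toprule
 & Coin toss & $S$ under PBS & $S=W^+$ under robust rules & Gain secured by PBS\\
\midrule
First economy & $1.500$ & $1.697$ & $2.000$ & $39\%$\\
Second economy & $0.705$ & $0.823$ & $0.900$ & $61\%$\\
\bottomrule
\end{tabular}
\end{center}

The last column is the secured share of the possible improvement over a coin toss. When urgency is nearly constant, PBS secures less than a coin toss, by a factor that approaches $1-e^{-2}$.

\section{Conclusions}

For patient agents in large pairwise Karma economies, the sign of $(1-\theta)(2c-1)$ decides whether the first best can be secured against arbitrary behavior. When it can, a model-free rule provides the guarantee and is an approximate equilibrium of a homogeneous population. A designer who uses PBS can obtain both properties by charging the losing bid or by paying the loser. Optimal rates, the effect of a cap on balances, and exact welfare bounds for heterogeneous populations are left open.

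\appendix
\section{Appendix}

Section~\ref{app:one} solves the one-round game. Sections~\ref{app:lower} and~\ref{app:ceiling} turn its two bounds into bounds for the repeated game. Sections~\ref{app:self} and~\ref{app:cce} treat equilibria, and Section~\ref{app:ext} proves the two extensions.

We write $R_T=\E\sum_{t<T}r_t$. If $T$ is random with $\mathbb P(T>t)=\alpha^t$, then
\begin{equation}
\label{eq:abel}
\E T=H,\qquad U=\E R_T/H .
\end{equation}

\subsection{The one-round game: proof of Lemma~\ref{lem:saddle}}
\label{app:one}

The definitions give the following facts. The function $m$ is nondecreasing, $|m|\le1$ on $[0,1]$, and $m(1)\ge0$. The function $w$ is $C^1$, nonnegative and nondecreasing, with $w(1)=1$. Moreover,
\begin{equation}
\label{eq:w}
m\,w'=n(w),\qquad\text{and $w(0)>0$ only if $m(0)\ge0$.}
\end{equation}

\paragraph{The bid function}
The flow $Q_\tau$ preserves order and maps $[0,1]$ into $(-\infty,1]$. So $b$ is nondecreasing, with values in $[0,1]$. If $m(0)>0$ then $b(0)=0$, and if $m(0)=0$ then $(1+\theta)b(0)=v(0)$.

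Put $\zeta=v-(1+\theta)b$, the advantage of winning a tie over losing it. Where $m\ne0$, the substitution $\tau\mapsto Q_\tau(q)$ in \eqref{eq:Sb} shows that $b$ is locally Lipschitz and that $mb'=\zeta$ almost everywhere. Either $m$ has at most one zero, or $c=\theta=0$ and $m=\zeta=0$. In all cases, as measures on $[0,1]$,
\begin{equation}
\label{eq:b}
m\,db=\zeta\,dq .
\end{equation}
We have $\int\varphi\,db=\int_{b(0)}^{b(1)}\varphi(G(y))\,dy$ for bounded measurable $\varphi$, and $b(G(y))=y$ on this range whenever $m(G(y))\ne0$. Hence, for every interval $I$,
\begin{equation}
\label{eq:push}
\int_{\{b\in I\}}\zeta\,dq=\int_{I\cap[b(0),b(1)]}m(G(y))\,dy,\qquad \int_{\{b\in I\}}|\zeta|\,dq\le|I| .
\end{equation}
In particular $\zeta=0$ almost everywhere on each level set of $b$. Tie-breaking therefore does not affect the one-round value of an agent that uses $b$.

\paragraph{Part (a)}
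In terms of the distribution function,
\[
\bar p(F)=\frac12\int_0^\infty\bigl[c(1-F^2)+(1-c)(1-F)^2\bigr]\,dy .
\]
We bound this below by a linear functional $\int\ell\,dF$.
\begin{itemize}[leftmargin=1em]
\item If $c\le1/2$, the integrand is convex in $F$, and we take the tangent at $G$. Thus $\ell'=cG+(1-c)(1-G)$, with the constant chosen so that $\int\ell\,dG=\bar p(G)$.
\item If $c>1/2$, then $P(a,y)\ge(a+y)/2$, and we take $\ell(y)=y/2$.
\end{itemize}
It suffices to show that
\[
J(y)=\int_0^1\Pi(v(q),b(q),y)\,dq+(1-\theta)\ell(y)
\]
is at least $S$ for all $y\ge0$. As a function of $y$, the integrand has slope $-(1-c)$ below $b(q)$, slope $\theta c$ above $b(q)$, and a jump of $-\zeta(q)$ at $b(q)$. In every case $\theta cG-(1-c)(1-G)+(1-\theta)\ell'=m(G)$. So
\[
J(y_2)-J(y_1)=\int_{y_1}^{y_2}m(G(y))\,dy-\int_{\{y_1<b\le y_2\}}\zeta\,dq .
\]
By \eqref{eq:push}, $J$ is constant on $[b(0),b(1)]$. Above this interval its slope is $m(1)\ge0$. If $b(0)>0$, its slope below the interval is $m(0)\le0$. Thus $\min J=\E J(b(s))$.

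To compute this value, let the agent win exactly when $q\ge s$. The expected reward is $\int wv=S$. For a robust rule, $q$ and $s$ have the same law, so the expected net transfer in the match is $-(1-\theta)\bar p(G)$. This cancels $(1-\theta)\E\ell(b(s))$. For a fragile rule, collect the terms in $b(s)$ and in $b(q)$. By \eqref{eq:w}, the transfer and the term in $\ell$ add up to
\[
\int_{[0,1]}b\,m\,dw-\int_0^1b\,n(w)\,dq=b(0)m(0)w(0)=0 .
\]
Hence $\min J=S$.

\paragraph{Part (b)}
Complete the graph of $b$ by vertical segments at its jumps. For $(x,a)$ on this curve and an urgency $u\ge v(0)$, define
\[
Y_u(x,a)=\E\Bigl[\one_{s\le x}\bigl(u-ca-(1-c)b(s)\bigr)+\one_{s>x}\,\theta\bigl(c\,b(s)+(1-c)a\bigr)\Bigr].
\]
For every bid and either tie rule, $\E\,\Pi(u,\cdot,b(s))$ is at most some value of $Y_u$. Indeed, a bid above $b(1)$ earns at most $Y_u(1,b(1))$. A bid $a\le b(0)$ that always loses earns at most
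\[
Y_u(0,b(0))-w(0)\bigl(u-(1+\theta)b(0)\bigr)\le Y_u(0,b(0)).
\]
Every other bid $a$ earns $Y_u(G(a),a)$ or $Y_u(G(a-),a)$.

Along the curve, \eqref{eq:w} and \eqref{eq:b} give
\[
dY_u=\bigl(u-(1+\theta)b(x)\bigr)w'(x)\,dx-n(w(x))\,da=\bigl(u-v(x)\bigr)w'(x)\,dx .
\]
So $Y_{v(q)}$ is maximal at $(q,b(q))$. The reference population redistributes $(1-\theta)\E\ell(b(s))$ in expectation. The one-round value is therefore at most
\[
\int_0^1Y_{v(q)}(q,b(q))\,dq+(1-\theta)\E\ell(b(s))=\E J(b(s))=S .
\]

\paragraph{Part (c)}
The robust case holds because $w(q)=q$. In the fragile case, integrate the identity $J=S$ against $G$, breaking ties by rank. Since $P(a,y)=\frac{a+y}2+(c-\frac12)|a-y|$,
\[
S=W^+-\tfrac14(1-\theta)(2c-1)\iint|b(q)-b(q')|\,dq\,dq' .
\]
If $b$ is constant on $(0,1)$, then so is $v$, by \eqref{eq:b}. \qed

\medskip
The value of bidding $b$ is also stable under small changes of the bids.

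\begin{lemma}
\label{lem:stable}
If $|a(q)-b(q)|\le\eta$ for all $q$ and $|y'-y|\le\eta$, then for any tie-breaking
\[
\int_0^1\bigl|\Pi(v(q),a(q),y')-\Pi(v(q),b(q),y)\bigr|\,dq\le C_0\eta ,
\]
where $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
The prices differ by at most $\eta$. The outcomes can differ only if $|b(q)-y|\le2\eta$, and then the payoffs differ by at most $|\zeta(q)|+O(\eta)$. Apply \eqref{eq:push}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\begin{lemma}
\label{lem:account}
Against every behavior of the others and for every $T\ge1$, Algorithm~\ref{alg} satisfies $\E\log(k_T/k_0)\le L_T$ and
\[
R_T+\frac1\eps\,\E\log\frac{k_T}{k_0}\ \ge\ TS-C\Lambda\bigl(\eps T+\sqrt T+L_T\bigr)-\frac{2(1-\theta)T}N .
\]
\end{lemma}

\begin{proof}
The mean balance of the others is at most $2\bar k$, and $\bar p_t\le\bar k$. So the agent receives at most $2\bar k$ per round in expectation. Also $k_T\le N\bar k$. Jensen's inequality gives the first claim.

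\emph{Step 1: truncation.} Put $\sigma_t=\eps k_t$ and $z_t=\log\sigma_t$. The agent bids at most $\sigma_t$. Let $\sigma_tg_t$ be the net transfer that it would receive if all other bids were truncated at $2\sigma_t$. Truncation changes neither its outcome nor its payment, and it can only lower its receipts. Thus $g_t\in[-1,2]$ and $k_{t+1}\ge k_t(1+\eps g_t)$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$,
\begin{equation}
\label{eq:log}
(z_{t+1}-z_t)/\eps\ge g_t-4\eps .
\end{equation}
Moreover $z_t$ falls by at most $2\eps$ per round, so
\begin{equation}
\label{eq:var}
\E\sum_{t<T}|z_{t+1}-z_t|\le L_T+4\eps T .
\end{equation}

\emph{Step 2: estimation.} Let $\gamma_t$ be the total variation distance between $\hat\nu_t$ and $\nu$. Correlations of the chain decay geometrically, so $\E\gamma_t\le C/\sqrt{t+1}$. Because $0\le w\le1$, the security level of $\hat\nu_t$ is at least $S-\gamma_t$. If the current urgency were drawn from $\hat\nu_t$, then $\hat q_t$ would be uniform and Lemma~\ref{lem:saddle}(a) would apply to $\hat\nu_t$. Consequently, for an urgency drawn from $\nu$, the one-round value of the bid $\hat b_t(\hat q_t)$ against any distribution on $[0,2]$ is at least $S-C\gamma_t$.

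\emph{Step 3: finite $N$.} Let $t\ge1$, and condition on the past and on the current bids of the others. Then $u_t$ has law $\nu$. Let $F$ be the empirical law of the $N-1$ truncated bids, divided by $\sigma_t$. The opponent's normalized truncated bid has law $F$. Each pair is matched with probability $1/(N-1)$. The matches among the others therefore contribute to the normalized $\bar p_t$ an expected amount of at least
\[
\frac{(N-1)^2\bar p(F)-(N-1)}{N(N-1)}\ge\bar p(F)-\frac2N .
\]
By Step 2, $\E[r_t+g_t]\ge S-C\,\E\gamma_t-2(1-\theta)/N$.

\emph{Step 4: $N=\infty$.} Here $u_t$ may be correlated with $z_t$. Let $f_t(u,z)$ be the one-round value of the bid $\hat b_t(\hat q_t)$ at urgency $u$, against the law of $\min(ye^{-z},2)$ with $y\sim F_t$. Then $\E[r_t+g_t]=\E f_t(u_t,z_t)$ and $|f_t|\le3$.

Let $\nu_{\min}$ be the smallest positive mass of $\nu$. When $\gamma_t\le\nu_{\min}/2$, each urgency occupies an interval of ranks of length at least $\nu_{\min}/2$. The map $z\mapsto\min(ye^{-z},2)$ is $2$-Lipschitz. So, by Lemma~\ref{lem:stable}, $f_t(u,\cdot)$ is $C$-Lipschitz on this event. The complementary event has probability at most $C\,\E\gamma_t$.

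Choose an integer $1\le d\le C\Lambda$ such that, from any state, the chain is within $\eps$ of stationarity after $d$ steps. For $t\ge2d$, the function $f_t$ and the number $z_{t-d}$ are determined by the seed and the agent's history up to time $t-d$. Given these, the law of $u_t$ is within $\eps$ of $\nu$. By Step 2,
\[
\E f_t(u_t,z_t)\ge S-C\bigl(\eps+\E\gamma_t+\E|z_t-z_{t-d}|\bigr).
\]
By \eqref{eq:var}, the last terms sum over $2d\le t<T$ to at most $d(L_T+4\eps T)$.

In both cases the omitted initial rounds cost at most $C\Lambda$. Summing over $t$ and using \eqref{eq:log} proves the lemma.
\end{proof}

The lemma bounds $TS-R_T$ by a concave function of $T$. Now \eqref{eq:abel}, Jensen's inequality and $\Lambda\le1/\eps$ give \eqref{eq:lower}. For the stationary policy, the same proof applies with $\gamma_t=0$. \qed

\subsection{An upper bound for all strategies}
\label{app:ceiling}

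\begin{lemma}
\label{lem:ceiling}
Fix $\sigma>0$ and a strategy of a novel agent with $k_0=\bar k$. Suppose that in each round the bids $a_{j,t}$ of the others are coupled with bids $y^\circ_{j,t}$ of the reference population. Suppose that the reference bids are independent of the novel agent's current urgency and bid, and that the matching is independent of all these variables. For a uniformly chosen other agent $j$, let
\[
D_t=\E\,|a_{j,t}/\sigma-y^\circ_{j,t}|,\qquad \bar D=(1-\alpha)\sum_t\alpha^tD_t .
\]
Then $U\le S+\bar k/(\sigma H)+C\bigl(\sqrt{\bar D}+\bar D+1/N\bigr)$.
\end{lemma}

\begin{proof}
We show that
\begin{equation}
\label{eq:round}
\E\bigl[r_t+(k_{t+1}-k_t)/\sigma\bigr]\le S+C\bigl(\sqrt{D_t}+D_t+1/N\bigr).
\end{equation}
The lemma then follows from $k_T\ge0$, \eqref{eq:abel} and Jensen's inequality.

Measure bids in units of $\sigma$. Let $u$ and $a$ be the agent's urgency and bid, let $y$ and $y^\circ$ be its opponent's actual and reference bids, and put $\Delta=|y-y^\circ|$. Since $P$ is $1$-Lipschitz in each bid, the agent's expected income from other matches exceeds the reference redistribution by at most $D_t$. Its own match contributes
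\[
X=\Pi(u,a,y)+(1-\theta)P(a,y)/N\le\max(1,y)\le1+\Delta .
\]
This proves \eqref{eq:round} if $D_t>1$. Otherwise put $\eta=\sqrt{D_t}$, so that $\mathbb P(\Delta>\eta)\le\eta$.

On $\{\Delta\le\eta\}$ we have $y\le2$, so replacing $a$ by $\min(a,3)$ does not decrease $X$ there. We may thus assume $a\le3$. Define a comparison bid $\tilde a$, which depends only on $(u,a)$:
\begin{itemize}[leftmargin=1em]
\item if $u\ge(1+\theta)a$, let $\tilde a=a+\eta$, winning ties;
\item otherwise let $\tilde a=\max(a-\eta,0)$, losing ties.
\end{itemize}
On $\{\Delta\le\eta\}$, the outcomes of $a$ against $y$ and of $\tilde a$ against $y^\circ$ can differ only if $|a-y|\le2\eta$. In that case winning is worth $u-(1+\theta)a+O(\eta)$ more than losing, and $\tilde a$ gets the outcome favored by the sign of $u-(1+\theta)a$. Since also $\Pi(u,\tilde a,y^\circ)\ge-4$ everywhere,
\[
X\le\Pi(u,\tilde a,y^\circ)+C(\eta+1/N)+(5+\Delta)\one_{\Delta>\eta}.
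\]
Take expectations. As $y^\circ$ is independent of $(u,a)$, Lemma~\ref{lem:saddle}(b) yields \eqref{eq:round}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:self}}
\label{app:self}

Here $S=W^+$ and $M\ge2$. The choice of $\eps$ gives
\[
\eps H=M^{1/5},\qquad \eps\le H^{-1/2},\qquad \Lambda/\sqrt H\le C\log M/M,\qquad L_H\le C\log M .
\]
Part (a) follows from \eqref{eq:lower}.

For (b) and (c), let one agent use an arbitrary strategy, and let $j$ be a uniformly chosen other agent.

\emph{Step 1: balances stay nearly equal.} The average reward of the whole population is at most $W^+$ per round in expectation. So $j$ earns at most $W^++1/N$ per round in expectation. Lemma~\ref{lem:account}, together with $L_t\le2\sqrt t$ for $t\ge1$, gives
\[
-\E\log(k_{j,t}/\bar k)\le C\eps\bigl[\Lambda(\eps t+\sqrt t)+t/N\bigr].
\]
Conservation of karma gives $\E k_{j,t}/\bar k\le1+2/N$. With $h(x)=x-1-\log x$, we obtain
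\[
B_t:=\E\,h(k_{j,t}/\bar k)\le 2/N+C\eps\bigl[\Lambda(\eps t+\sqrt t)+t/N\bigr].
\]
Hence $(1-\alpha)\sum_t\alpha^tB_t\le CM^{-4/5}\log M$. Since $h(x)\ge(x-1)^2/(2\max(x,1))$, the Cauchy--Schwarz inequality gives $\E|k_{j,t}/\bar k-1|\le\sqrt{6B_t}$.

\emph{Step 2: estimated bids approach reference bids.} Using agent $j$'s urgency and randomization, put $q_t=\nu([0,u_t))+\xi_t\,\nu(\{u_t\})$ and $y^\circ_{j,t}=b(q_t)$. These bids are independent across agents with law $G$, and independent of the deviator's urgency and bid.

The map $Q_\tau$ is affine with slope $e^{-m'\tau}$, and for robust rules $1+\theta-m'=1-c+\theta c\ge1/2$. Writing $\hat v_t$ for the quantile function of $\hat\nu_t$, we get from \eqref{eq:Sb}
\[
\|\hat b_t-b\|_{L^1}\le2\|\hat v_t-v\|_{L^1}\le2\gamma_t .
\]
Also $|\hat q_t-q_t|\le\gamma_t$. Extending the monotone function $\hat b_t$ by constants, we have
\[
\int_0^1\bigl[\hat b_t(q+\gamma_t)-\hat b_t(q-\gamma_t)\bigr]\,dq\le2\gamma_t .
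\]
Given $\hat\nu_t$, the rank $q_t$ has density at most $1/\nu_{\min}$. Therefore $\E|\hat b_t(\hat q_t)-b(q_t)|\le C/\sqrt{t+1}$.

\emph{Step 3: conclusion.} With $\sigma=\eps\bar k$, the two steps give $D_t\le\sqrt{6B_t}+C/\sqrt{t+1}$. So $\bar D\le CM^{-2/5}\sqrt{\log M}$. Taking the arbitrary strategy to be Algorithm~\ref{alg} proves (c). Lemma~\ref{lem:ceiling} proves (b), because $\bar k/(\sigma H)=M^{-1/5}$.

Finally, let $\theta=1$, $N<\infty$ and $\eps=H^{-1/2}$. Each agent that follows the algorithm earns at least $W^+-\delta'$, with $\delta'=C\log H/\sqrt H$. Payoffs sum to at most $NW^+$, so a deviator gains at most $N\delta'$. \qed

\subsection{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:cce}}
\label{app:cce}

\begin{lemma}
\label{lem:unison}
Consider a homogeneous economy with a fragile rule, and let $W\in[W^-,W^+]$. There is a population in which each agent earns $W+o(1)$, while any novel agent that replaces one of them earns at most $S+o(1)$.
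\end{lemma}

\begin{proof}
Write $W=pW^++(1-p)W^-$ with $p\in[0,1]$. Fix $\eta\in(0,1)$, assume $H\ge4/\eta$, and put $\sigma=\bar k/(\eta H)$. The seed consists of independent variables $s_t$ with distribution function $w$, and independent coins $\chi_t$ of mean $p$. Agent $j$'s prescribed bid is
\[
\sigma\Bigl(b(s_t)+\eta\bigl[\chi_tu_{j,t}+(1-\chi_t)(1-u_{j,t})\bigr]\Bigr)\le2\sigma .
\]
It bids the smaller of this amount and its balance. Let one agent use an arbitrary strategy. Let $\phi_t$ be the probability that a uniformly chosen other agent $j$ has $k_{j,t}<2\sigma$.

Compare with a shadow economy that has the same urgencies, seed, matchings and tie-breaking coins, in which everybody places the prescribed bid and debts are allowed. There, each agent earns exactly $W$. Its net transfers are bounded by $2\sigma$ and have mean zero by symmetry. For finite $N$ they are independent over time. For $N=\infty$ each is a function of the agent's current chain state and of fresh independent variables, so their correlations decay geometrically. In both cases their sum over $t$ rounds has expected absolute value at most $C\sigma\sqrt t$.

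Call an agent \emph{irregular} in a round if it is the deviator or holds less than $2\sigma$. Matches between regular agents are identical in the two economies. So $j$'s actual transfer is at least its shadow transfer minus
\[
C\sigma\bigl(\one\{\text{$j$ or its opponent is irregular}\}+\text{fraction of irregular agents}\bigr).
\]
Since $2\sigma\le\bar k/2$, Markov's inequality applied to $\max(\bar k-k_{j,t},0)$ gives
\[
\phi_t\le\frac C{\eta H}\Bigl(\sqrt t+\frac tN+\sum_{t'<t}\phi_{t'}\Bigr).
\]
By the discrete Gr\"onwall inequality, for every fixed $A$,
\[
\sup_{t\le AH}\phi_t\le\frac C\eta\Bigl(\sqrt{A/H}+A/N\Bigr)e^{CA/\eta}=o(1).
\]
The rounds after $AH$ have discounted weight at most $e^{-A}$. Hence $\bar\phi=(1-\alpha)\sum_t\alpha^t\phi_t=o(1)$, uniformly over the deviator's strategy.

If nobody deviates, each payoff is within $2\bar\phi$ of $W$. For a novel agent, apply Lemma~\ref{lem:ceiling} with $y^\circ_{j,t}=b(s_t)$, which is independent of all that it has observed. We have $\bar D\le\eta+2\bar\phi$ and $\bar k/(\sigma H)=\eta$. So $U\le S+C\sqrt\eta+o(1)$. Letting $\eta$ tend to zero slowly enough as $M\to\infty$ completes the proof.
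\end{proof}

Theorem~\ref{thm:upper} follows from Lemma~\ref{lem:unison} for fragile rules, and from Theorem~\ref{thm:self}(b) for robust rules.

For Theorem~\ref{thm:cce}(a), let the agent deviate to the stationary policy of Theorem~\ref{thm:lower} with $\eps=H^{-1/2}$.

For (b), every limit lies in the stated interval, by (a) and because average payoffs lie in $[W^-,W^+]$. For a robust rule, Theorem~\ref{thm:self} attains the only point $W^+$. For a fragile rule and $W\ge\max(S,W^-)$, the population of Lemma~\ref{lem:unison} is an $o(1)$-CCE. The last assertion follows from Lemma~\ref{lem:saddle}(c), since $W^-<W^+$ for non-constant urgency.

For (c), every $v$ is a nonnegative combination of indicators of intervals $[1-x,1]$ with $0<x\le1$. For such an indicator,
\[
2S=1-e^{-2x},\qquad 2W^+=2x-x^2,\qquad 2W^-=x^2 .
\]
Both $S$ and $W^+$ are linear in $v$, which gives the lower bound. The minimum of the ratio is attained at $x\approx0.705$, where $W^-<S$. Urgencies equal to $1$ with this probability, and to $0$ otherwise, attain the bound. \qed

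\subsection{Proofs of Theorem~\ref{thm:groups} and Proposition~\ref{prop:int}}
\label{app:ext}

The next lemma uses the exchange property of optimal assignments, familiar from valuated matroids \cite{dress}. It also uses Buneman's theorem \cite{buneman}: a finite pseudometric $\rho$ that satisfies $\rho_{12}+\rho_{34}\le\max(\rho_{13}+\rho_{24},\rho_{14}+\rho_{23})$ for all quadruples is realized by path lengths in a weighted tree.

\begin{lemma}
\label{lem:concave}
The functional $\Omega$ is concave on distributions on $\mathbb R_+^\kappa$ with finite mean.
\end{lemma}

\begin{proof}
Fix the bids of $\kappa-2$ agents, and let $K(y,y')$ be the optimal assignment value when the other two bid $y$ and $y'$. Take four further agents $1,2,3,4$, whose bids may coincide. Superimpose an optimal assignment that uses agents $1,2$ and one that uses agents $3,4$. The alternating path that starts at agent $2$ ends at agent $3$ or $4$. Exchanging the edges on this path shows that
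\[
K_{12}+K_{34}\le\max(K_{13}+K_{24},\,K_{14}+K_{23}).
\]
The function $\rho(y,y')=K(y,y')-\frac12K(y,y)-\frac12K(y',y')$ satisfies the same inequality, is symmetric, and vanishes on the diagonal. Repeating points in the inequality shows that it is a pseudometric.

By Buneman's theorem, on any finite set $\rho$ is a nonnegative combination of functions $|\one_A(y)-\one_A(y')|$. If $\mu$ is a signed measure of total mass zero, each of these has double integral $-2\mu(A)^2\le0$. Thus
\[
\iint K\,d\mu\,d\mu=\iint\rho\,d\mu\,d\mu\le0
\]
for finitely supported $\mu$. Since $K$ is Lipschitz, this extends to differences of distributions with finite mean. The second derivative of $\Omega$ along a segment with direction $\mu$ is $\kappa(\kappa-1)$ times an average of such integrals.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:groups}]
Divide all bids by $\sigma_t=\eps k_t$, and let $F$ be the resulting mean field. The agent's normalized bid is $u$. Let $A_1$ be the expected optimal value for one draw from $\nu$ and $\kappa-1$ draws from $F$. Let $A_0$ be the expected optimal value for the $\kappa-1$ draws alone.

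For $u\sim\nu$, the agent's expected reward minus payment is $A_1-A_0$. The same identity for an agent drawn from $F$ shows that the mean payment is $\bar p=\Omega(F)/\kappa-(\Omega(F)-A_0)$. The derivative of $\Omega$ at $F$ in the direction $\nu-F$ is $\kappa(A_1-\Omega(F))$. So Lemma~\ref{lem:concave} gives
\[
A_1-A_0+\bar p=\frac{\Omega(F)+\kappa\bigl(A_1-\Omega(F)\bigr)}\kappa\ \ge\ \frac{\Omega(\nu)}\kappa .
\]
The lower bound survives when $\bar p$ is replaced by $\min(\bar p,1)$, since $A_1\ge A_0$ and $\Omega(\nu)\le\kappa$.

Let $g_t\in[-1,1]$ be $\min(\bar p,1)$ minus the agent's normalized payment. Then \eqref{eq:log} and \eqref{eq:var} hold as before. In the original units, the others' bids determine slot prices $p_i\ge0$ with $\min_ip_i=0$. The conditional mean of $r_t+g_t$ is $f_t(u_t,z_t)$, where
\[
f_t(u,z)=\E\Bigl[\max_i\bigl(u_i-\min(p_ie^{-z},1)\bigr)\Bigm|F_t\Bigr]+\min(\bar p_te^{-z},1).
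\]
This function is $2$-Lipschitz in $z$, and its mean under $\nu$ is at least $\Omega(\nu)/\kappa$ for every $z$. Step 4 of Lemma~\ref{lem:account} applies with $\gamma_t=0$, and \eqref{eq:abel} gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:int}]
Take $\eps=T^{-1/2}\le1/4$, and define
\[
\sigma(k)=\max\Bigl\{\eps\Bigl(k-\frac{k_0}2\Bigr),\ \frac{k_0}{4T}\Bigr\}\ge1,\qquad \Phi(k)=\int_{k_0}^k\frac{dx}{\sigma(x)} .
\]
The agent bids $\lfloor\sigma_t\hat b_t(\hat q_t)\rfloor$, where $\sigma_t=\sigma(k_t)$. It never loses more than its bid in a round. By induction $k_t\ge k_0/2-tk_0/(4T)$, so all bids before round $T$ are feasible.

Define $g_t$ and $z_t=\log\sigma_t$ as in Lemma~\ref{lem:account}, with $g_t$ computed before transfers are rounded. Rounding adds a term $\iota_t\in[-1,1]$ with conditional mean zero. The function $\Phi$ is increasing and concave, $\sigma$ is $\eps$-Lipschitz, and $|\sigma_tg_t+\iota_t|\le3\sigma_t$. Therefore
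\[
\Phi(k_{t+1})-\Phi(k_t)\ge\frac{\sigma_tg_t+\iota_t}{\sigma(k_t+\sigma_tg_t+\iota_t)}\ge g_t+\frac{\iota_t}{\sigma_t}-C\eps ,
\]
which replaces \eqref{eq:log}.

Both $\eps\Phi(k_T)$ and $z_T-z_0$ are at most $\log(1+2k_T/k_0)$, whose mean is at most $2L_T$. Also $z_t$ falls by at most $2\eps$ per round. So \eqref{eq:var} holds with $2L_T$ in place of $L_T$.

Rounding the bid changes its normalized value by at most $4T/k_0$. By Lemma~\ref{lem:stable}, this costs at most $CT/k_0$ at each urgency when $\gamma_t\le\nu_{\min}/2$. Steps 2--4 of Lemma~\ref{lem:account} are otherwise unchanged, and give
\[
R_T\ge TS-\frac{2L_T}\eps-C\Lambda\bigl(\eps T+\sqrt T+L_T\bigr)-\frac{CT^2}{k_0}-\frac{2(1-\theta)T}N .
\]
Dividing by $T$ completes the proof.
\end{proof}

\end{document}
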